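# BACKWARD COUPLING OF ERGODIC HARRIS CHAINS UNDER ARBITRARY RECURSIONS

Claude

*Autonomous unpublished manuscript*

An ergodic Harris chain can be written in many ways as a stochastic recursive sequence with i.i.d. driving variables. We show that, provided the paths of the recursion meet, the choice affects neither the success of backward coupling from a fixed state nor the set of finite moments of the coupling time. Backward coupling succeeds exactly from the regular states, and from almost every state the backward and forward coupling times have the same finite moments. If the averaged total variation distance is regularly varying, every such recursion couples two stationary paths in an asymptotically maximal way. No monotonicity is needed. The results are illustrated on a storage model.

*AMS subject classifications.* 60J05, 60J10, 60K05.

*Key words and phrases.* Harris chains, stochastic recursive sequences, backward coupling, maximal coupling, regular states, storage models.

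**1. Introduction.** Backward coupling constructs the invariant measure $\pi$ of a Markov chain by starting paths ever further in the past and driving them with the same random numbers. It underlies the algorithm of Propp and Wilson [13], and was placed in the framework of stochastic recursive sequences (SRS) [3] by Foss and Tweedie [7]. Corcoran and Tweedie [5] extended it to Harris chains by building regenerations into the recursion. They point out that one chain has infinitely many SRS representations, and treat the choice as mainly one of convenience. However, their own recursion need not preserve order, and they can identify the backward coupling time with a forward one only in a special monotone case.

In this paper we ask what the choice of recursion can change. It can certainly decide whether paths meet at all. We prove that, for an ergodic Harris chain and *any* SRS with i.i.d. driving variables whose paths do meet, the following hold.

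1. Backward coupling from a state $x$ is successful if and only if $x$ is regular, that is, every set of positive $\pi$-measure is reached from $x$ in finite mean time.
2. The finite moments of the backward coupling time are determined by the transition law and $x$. For $\pi$-almost every $x$ they are those of the forward coupling time of two stationary paths.
3. If the total variation distance between two copies, averaged over independent stationary starting points, is regularly varying, then the tail of that forward coupling time is asymptotic to it.

The closest earlier work is [7]. There it is shown that "vertical" coupling of all states at once requires uniform ergodicity, that backward coupling is possible when the forward coupling time has finite mean, and that typically at most one moment is lost in passing from forward to backward times. Our first result is the exact criterion for a single starting state, and the second shows that the loss of a moment relative to the stationary forward time is confined to a null set of states. Coupling from a single state at regeneration times is studied in [3, 8]. For a positive recurrent state of a countable chain, Baccelli, Haji-Mirsadeghi and Murphy [1] bound the mean number of distinct paths by the mean return time. We use the same counting idea, but have to extract the regenerations from the recursion itself. The third result contrasts with the inefficiency of Markovian couplings in [4]. Exact maximality of one particular recursion, for the independence sampler, is proved in [6].

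Section 2 sets up the framework and Section 3 treats forward coupling. Section 4, the core of the paper, treats backward coupling. In Section 5 we specialize to split chains such as that of [5], and in Section 6 we consider a storage system of infinite capacity.

**2. Stochastic recursive sequences and coalescence.** Let $P$ be a transition law on a standard Borel space $\mathsf X$, with invariant probability measure $\pi$. We assume throughout that the chain is *ergodic*: $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$, where the norm is the supremum over measurable sets. This is the aperiodic positive Harris case ([12], Chapter 13). Put $\sigma_A=\min\{n\ge1:X_n\in A\}$. A state $x$ is *regular* if $\mathsf E_x\sigma_A<\infty$ whenever $\pi(A)>0$.

An SRS consists of i.i.d. variables $\xi_t$, $t\in\mathbb Z$, and a measurable $f$ with $f(x,\xi_0)\sim P(x,\cdot)$ for all $x$. For $s\le t$ write
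$$F_{s,t}=f(\cdot,\xi_{t-1})\circ\cdots\circ f(\cdot,\xi_s),$$
with $F_{s,s}$ the identity. The *minimal backward coupling time* of [5, 7] is
$$\nu_x=\min\{n\ge0: F_{-m,0}(x)=F_{-n,0}(x)\text{ for all }m\ge n\}\le\infty, \tag{1}$$
and it is *successful* if it is almost surely finite. It is not in general a stopping time, so our results concern the construction and do not in themselves give a sampling algorithm.

For forward coupling we use
$$\rho_n(y,z)=\mathsf P\big(F_{0,n}(y)\ne F_{0,n}(z)\big),\qquad g_n(y)=\int\rho_n(y,z)\,\pi(dz),\qquad u(n)=\pi(g_n).$$
Thus $u(n)=\mathsf P(\tau>n)$, where $\tau$ is the meeting time of two paths with independent starting points of law $\pi$. We call the SRS *coalescent* if $u(n)\to0$.

Since all paths use the same $\xi_t$, each $\rho_n$ satisfies the triangle inequality. Hence, for all $x,y,z$,
$$\rho_n(y,z)\le g_n(y)+g_n(z),\qquad u(n)\le 2g_n(x). \tag{2}$$
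Applying the first of these after $n$ steps gives
$$g_{2n}(x)\le P^ng_n(x)+u(n)\le\|P^n(x,\cdot)-\pi\|+2u(n). \tag{3}$$
So an SRS is coalescent precisely when the paths from any two states meet almost surely.

Our benchmark, which depends only on $P$, is
$$d(n)=\iint\|P^n(y,\cdot)-P^n(z,\cdot)\|\,\pi(dy)\pi(dz).$$
It decreases to zero, and $d(n)\le u(n)$ by the coupling inequality. For $p>0$ we shall refer to the condition
$$\sum_{n\ge1}n^{p-1}d(n)<\infty. \tag{4}$$

Finally, by Kolmogorov's extension theorem we may assume that there is a *stationary path* $\{\widetilde X_t\}_{t\in\mathbb Z}$. By this we mean that $(\widetilde X_t,\xi_t)$ is stationary, $\widetilde X_t\sim\pi$, $\widetilde X_{t+1}=f(\widetilde X_t,\xi_t)$, and $(\xi_s)_{s\ge t}$ is independent of $(\widetilde X_s,\xi_{s-1})_{s\le t}$.

**3. Forward coupling times.**

3.1. *A self-improving inequality.* We begin with two elementary lemmas.

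LEMMA 3.1. *Let $Y\sim\pi$, let $E$ be any event on the same probability space, and let $0\le g\le1$. Then*
$$\mathsf E[\mathbb 1_E\,P^mg(Y)]\le \mathsf P(E)\,\pi(g)+\tfrac12d(m).$$

PROOF. Let $h=P^mg$, and let $W\sim\pi$ be independent of $(E,Y)$. The left side is at most
$$\mathsf E[\mathbb 1_Eh(W)]+\mathsf E(h(Y)-h(W))^+=\mathsf P(E)\pi(g)+\tfrac12\mathsf E|h(Y)-h(W)|,$$
by symmetry. Now use $|h(y)-h(z)|\le\|P^m(y,\cdot)-P^m(z,\cdot)\|$. □

LEMMA 3.2. *Suppose $v(n)\downarrow0$ and $v(4n)\le d(n)+2v(n)^2$ for all large $n$. If (4) holds, then $\sum n^{p-1}v(n)<\infty$.*

PROOF. By monotonicity it suffices to sum $a_j=4^{jp}v(4^j)$, and (4) says that $\sum_j4^{jp}d(4^j)<\infty$. For large $j$ we have $2\cdot4^pv(4^j)\le\frac12$. Then $a_{j+1}\le4^{(j+1)p}d(4^j)+\frac12a_j$, and the result follows. □

THEOREM 3.3. *For every SRS and all $l,m,n\ge0$,*
$$u(l+m+n)\le d(m)+2u(l)u(n). \tag{5}$$
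*If the SRS is coalescent, then:*

(i) *for $p>0$, $\mathsf E\tau^p<\infty$ if and only if (4) holds;*

(ii) *if $d$ is positive and regularly varying, then $\mathsf P(\tau>n)/d(n)\to1$.*

PROOF. Let $Y_t,Z_t$ be the two paths defining $\tau$, and let $E=\{Y_l\ne Z_l\}$. By (2) and the Markov property,
$$u(l+m+n)\le\mathsf E[\mathbb 1_E\,\rho_n(Y_{l+m},Z_{l+m})]\le\mathsf E\big[\mathbb 1_E\{P^mg_n(Y_l)+P^mg_n(Z_l)\}\big]. \tag{6}$$
Both $Y_l$ and $Z_l$ have law $\pi$, so Lemma 3.1 gives (5). Part (i) follows from $d\le u$ and Lemma 3.2.

For (ii), let $d$ have index $-\alpha$, and put $w=u/d\ge1$. Fix $0<\eta<\frac12$ and let $l=\lfloor\eta n\rfloor$. From (5),
$$w(n)\le\frac{d(n-2l)}{d(n)}+2u(l)\,\frac{d(l)}{d(n)}\,w(l).$$
The first term tends to $(1-2\eta)^{-\alpha}$. The coefficient of $w(l)$ tends to zero, since $d(l)/d(n)\to\eta^{-\alpha}$ and $u(l)\to0$. By induction $w$ is bounded, and therefore $\limsup w(n)\le(1-2\eta)^{-\alpha}$. Let $\eta\downarrow0$. □

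Passing to the limit in (5) also shows that $\lim u(n)$ is either zero or at least $\frac12$.

3.2. *Examples.* Theorem 3.3 is false for Markovian couplings that do not come from a recursion. Let every $P(y,\cdot)$ be uniform on the circle $[0,1)$, so that $d(n)=0$ for $n\ge1$. Put $s=z-y \bmod 1$ and fix $q>0$. With $U$ uniform, move $(y,z)$ to $(U,U)$ with probability $s^q$, and to $(U,U+s)$ otherwise. The copies meet almost surely, but the tail $\int_0^1(1-s^q)^nds$ is of order $n^{-1/q}$.

Some hypothesis on $d$ is also needed in (ii). For the same chain, apply a uniform constant map with probability $\delta$ and a uniform rotation otherwise. This SRS has $u(n)=(1-\delta)^n$.

For a chain covered by (ii), take $P(j,j-1)=1$ for $j\ge1$ on $\mathbb Z_+$, where $P(0,\cdot)$ has finite mean and $P(0,0)>0$. Then $\pi_j=\pi_0P(0,[j,\infty))$. Suppose that $\bar\pi(n)=\sum_{j>n}\pi_j$ is positive and regularly varying. Invariance gives $P^n(z,\cdot)\le\pi/\pi_0$ for $z\le n$. Comparing such $z$ with states $y>n+M$, we find
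$$d(n)\ge2\bar\pi(n+M)\,(1-\bar\pi(n))\,(1-\pi_M/\pi_0).$$
The same bound gives $P^mg_n(y)\le\mathbb 1_{\{y>m\}}+u(n)/\pi_0$, so that (6) yields
$$u(l+m+n)\le2\bar\pi(m)+2u(l)u(n)/\pi_0.$$
Arguing as in (ii), we get $u(n)\sim d(n)\sim2\bar\pi(n)$ for every coalescent SRS. One exists by Proposition 5.1 below.

**4. Backward coupling times.**

4.1. *A necessary condition.* Paths started at different times can be strongly dependent. Nevertheless, the independence of the $\xi_t$ is enough for a converse Borel–Cantelli argument of the kind in [11].

PROPOSITION 4.1. *For every SRS and every $x$, $\mathsf P(\nu_x<\infty)$ is $0$ or $1$, and*
$$u(n)\le2\,\mathsf P(\nu_x>n). \tag{7}$$
*If $\nu_x$ is successful, then $x$ is regular, and whenever $\pi(A)>0$,*
$$\sum_{m\ge2n}\mathsf P_x(\sigma_A>m)\le2\,\mathsf E_x\sigma_A\,\big[\mathsf P(\nu_x>n)+\mathsf P_\pi(\sigma_A>n)\big]. \tag{8}$$

PROOF. The events "$F_{-m,t}(x)$ is constant for all large $m$" increase with $t$ and have equal probabilities. They are therefore almost surely shift invariant, which gives the zero–one law. If $\nu_x=\infty$ almost surely then (7) is trivial, so assume that $\nu_x$ is successful.

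The eventual values $X^*_t$ of $F_{-m,t}(x)$ form a stationary path, since $P^m(x,\cdot)\to\pi$. Hence
$$g_n(x)=\mathsf P(F_{-n,0}(x)\ne X_0^*)\le\mathsf P(\nu_x>n),$$
and (7) follows from (2).

Let $q_m=\mathsf P_x(\sigma_A>m)$, and let $D_m$ be the event that $F_{-m,t}(x)\notin A$ for $-m<t\le0$, so that $\mathsf P(D_m)=q_m$. If $l\ge m$, then on $D_l$ the path started at time $-l$ avoids $A$ during $(-l,-m]$. This last event has probability $q_{l-m}$ and is independent of $D_m$. Thus
$$\mathsf P(D_m\cap D_l)\le q_mq_{l-m}.$$
For $N=\sum_{m=2n}^M\mathbb 1_{D_m}$ we obtain $\mathsf EN^2\le2\,\mathsf EN\sum_{j=0}^Mq_j$, and by the Cauchy–Schwarz inequality
$$\mathsf P(N>0)\ge\sum_{m=2n}^Mq_m\Big/\Big(2\sum_{j=0}^Mq_j\Big). \tag{9}$$

On the other hand, with probability $\mathsf P(\nu_x\le n)$ all the paths started from $x$ at or before time $-2n$ equal $X^*_{-n}$ at time $-n$. If in addition $X^*$ visits $A$ during $(-n,0]$, then $N=0$. So
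$$\mathsf P(N>0)\le\mathsf P(\nu_x>n)+\mathsf P_\pi(\sigma_A>n),$$
and this bound tends to zero with $n$. If $\mathsf E_x\sigma_A=\sum q_j$ were infinite, the right side of (9) would tend to $\frac12$ as $M\to\infty$, for every $n$, which is impossible. Hence it is finite, and letting $M\to\infty$ gives (8). □

4.2. *Constructing regenerations.* Suppose now that the SRS is coalescent. We are given no small set on which paths are updated together, so we construct a random substitute. Fix $k\ge1$ with $u(k)<\frac12$, and put
$$B_t=\big\{z:\ \pi\{y:F_{t,t+k}(y)=F_{t,t+k}(z)\}>\tfrac12\big\}.$$
Two sets of measure greater than $\frac12$ intersect. So either $B_t$ is empty, or $\pi(B_t)>\frac12$ and $F_{t,t+k}$ maps $B_t$ to a single point $Z_t$. Both $B_t$ and $Z_t$ are determined by $\xi_t,\dots,\xi_{t+k-1}$. Moreover $\mathsf P(B_t\ne\emptyset)>0$, for otherwise $1-u(k)\le\frac12$.

We say that a path is *caught at time $t$* if it is then in $B_t$. Let
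$$\zeta(y)=\min\{t\ge0:F_{0,t}(y)\in B_t\},$$
and let $E_t=\{\widetilde X_t\in B_t\}$ be the event that the stationary path is caught at time $t$.

LEMMA 4.2. *Suppose that $p=0$, or that $p>0$ and (4) holds. Then $\mathsf E\,\zeta(y)^{p+1}<\infty$ for $\pi$-almost every $y$.*

PROOF. Put $r_n(y)=\mathsf P(\zeta(y)>n)$, $\tilde\zeta=\zeta(\widetilde X_0)$ and $v(n)=\mathsf P(\tilde\zeta>n)=\pi(r_n)$. The event $E=\{\tilde\zeta>n\}$ is determined by $\widetilde X_0$ and $\xi_0,\dots,\xi_{n+k-1}$. Requiring also that there be no catch during $[2n+k,3n+k]$, we get from Lemma 3.1
$$v(3n+k)\le\mathsf E[\mathbb 1_E\,P^nr_n(\widetilde X_{n+k})]\le v(n)^2+\tfrac12d(n).$$
Since $v(0)<1$, this forces $v(n)\downarrow0$. If $p>0$, Lemma 3.2 then gives $\mathsf E\tilde\zeta^p<\infty$.

We gain one moment by an argument of Kac type. By stationarity,
$$\mathsf P(E_0\text{ occurs, but none of }E_1,\dots,E_{n+1})=v(n)-v(n+1)=\mathsf P(\tilde\zeta=n+1).$$
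Let $j\ge k$. The pair $(E_0,\widetilde X_j)$ is independent of $(\xi_s)_{s\ge j}$. Decomposing according to the last catch in $[0,j-1]$, we have
$$\mathsf E[\mathbb 1_{E_0}r_n(\widetilde X_j)]=\mathsf P(E_0\text{ occurs, but none of }E_j,\dots,E_{j+n})\le j\,\mathsf P(\tilde\zeta=n+1).$$
Thus $\ell=\sum_n(n+1)^pr_n$ satisfies $\mathsf E[\mathbb 1_{E_0}\ell(\widetilde X_j)]<\infty$. By stationarity, $\ell(\widetilde X_0)<\infty$ almost surely on $E_{-j}$. The union of the $E_{-j}$, $j\ge k$, has probability one because $v(n)\to0$. So $\ell<\infty$ almost everywhere, which is the assertion. □

LEMMA 4.3. *For every $x$ and $n\ge k$,*
$$\mathsf P(\nu_x>2n)\le\sum_{j\ge n-k}\mathsf P(\zeta(x)>j)+2k\,u(n). \tag{10}$$

PROOF. If $B_t\ne\emptyset$, call the path that starts from $Z_t$ at time $t+k$ the *branch* $t$. Say that it is *live* at time $s\ge t+k$ if it is not caught at any time in $[t+k,s-k]$, an interval that may be empty. The live branches at time $s$ and their positions are determined by $(\xi_r)_{r<s}$. We claim that, for measurable $A$,
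$$\mathsf E\,\#\{\text{branches that are live and in }A\text{ at time }s\}\le2k\,\pi(A). \tag{11}$$

Let $I_t$ be the event that branch $t$ exists and is counted in (11). It depends only on $(\xi_r)_{r\ge t}$, so
$$\mathsf P(I_t\cap E_t)=\mathsf E[\mathbb 1_{I_t}\pi(B_t)]\ge\tfrac12\mathsf P(I_t).$$
On $I_t\cap E_t$ the stationary path follows branch $t$. Hence $\widetilde X_s\in A$, and no $E_r$ occurs with $t+k\le r\le s-k$. If this happens for both $t$ and $t'$, where $t<t'\le s-k$, then $t'<t+k$. It can therefore happen for at most $k$ values of $t$, and $\sum_t\mathsf P(I_t\cap E_t)\le k\pi(A)$. This proves (11).

Now consider the paths started from $x$ at the times $-m$, $m\ge2n$. Outside an event whose probability is at most the sum in (10), each of them is caught at some time no later than $-n-k$. Taking the last such time, we see that at time $-n$ each coincides with a live branch.

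Let $W\sim\pi$ be independent of everything else. By (11) and independence, the expected number of branches that are live at time $-n$ and differ from $F_{-n,0}(W)$ at time $0$ is at most $2k\pi(g_n)=2ku(n)$. If there are none, all our paths agree at time $0$, and $\nu_x\le2n$. □

4.3. *Success and moments.* We can now prove the main result.

THEOREM 4.4. (i) *For any SRS, $\nu_x$ is successful if and only if the SRS is coalescent and $x$ is regular. Otherwise $\nu_x=\infty$ almost surely.*

(ii) *Let the SRS be coalescent and $p>0$. Then $\mathsf E\nu_x^p<\infty$ if and only if (4) holds and*
$$\mathsf E_x\sigma_A^{p+1}<\infty\qquad\text{whenever }\pi(A)>0. \tag{12}$$

(iii) *Let the SRS be coalescent. Then $\nu_x$ is successful for $\pi$-almost every $x$. For $p>0$, if $\mathsf E\tau^p<\infty$ then $\mathsf E\nu_x^p<\infty$ for $\pi$-almost every $x$, while if $\mathsf E\tau^p=\infty$ then $\mathsf E\nu_x^p=\infty$ for every $x$.*

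PROOF. Necessity in (i), and the zero–one law, are in Proposition 4.1.

Suppose that $\mathsf E\nu_x^p<\infty$. Then (4) follows from (7), since $d\le u$. Let $\pi(A)>0$ and $v(n)=\mathsf P_\pi(\sigma_A>n)$. Requiring that $A$ be avoided during both $[1,n]$ and $[2n+1,3n]$, we get $v(3n)\le v(n)^2+\frac12d(n)$ from Lemma 3.1. Hence $\sum n^{p-1}v(n)<\infty$ by Lemma 3.2. Multiplying (8) by $n^{p-1}$ and summing gives $\sum m^p\mathsf P_x(\sigma_A>m)<\infty$, which is (12).

For sufficiency we treat (i) as the case $p=0$ of (12). By Lemma 4.2, the set $A=\{y:\mathsf E\zeta(y)^{p+1}\le M\}$ has positive measure for some $M<\infty$. Restarting the path at $\sigma_A$, we have
$$\mathsf E\,\zeta(x)^{p+1}\le2^p\big(\mathsf E_x\sigma_A^{p+1}+M\big)<\infty. \tag{13}$$
When $p=0$, the right side of (10) therefore tends to zero. When $p>0$, it is summable against $n^{p-1}$, by (13) and Theorem 3.3(i). This proves (i) and (ii).

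For almost every $x$, Lemma 4.2 gives the finiteness in (13) directly, so the same argument proves the positive assertions in (iii). The last assertion follows from (7). □

A moment really can be lost from an exceptional state. Let the chain jump from $x$ to an integer $J\ge0$, and then decrease by one at each step until it is absorbed at $0$. The path from $x$ joins the stationary path at time $J+1$. Yet, for every SRS, $\nu_x$ is successful only if $\mathsf EJ<\infty$, and $\mathsf E\nu_x^p<\infty$ if and only if $\mathsf EJ^{p+1}<\infty$.

The theorem also covers paths restarted from independent draws from a law $\mu$: one simply adjoins a state $\partial$ with $P(\partial,\cdot)=\mu$. Taking $\mu=\pi$, backward coupling from fresh stationary starting points requires $\mathsf E_\pi\sigma_A<\infty$ whenever $\pi(A)>0$. In the last example of Section 3.2 it thus fails when $\sum j\pi_j=\infty$, although under a coalescent SRS it succeeds from every fixed state.

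4.4. *Geometric rates.* Exponential tails for meeting times are usually obtained from a drift condition together with a uniform lower bound on the chance of meeting from a small set, as in [10]. For a coalescent SRS the second hypothesis is automatic.

THEOREM 4.5. *Suppose that the chain is $V$-uniformly ergodic: for some finite $V\ge1$ with $\pi(V)<\infty$, and some $K<\infty$ and $r<1$, we have $|P^nh(y)-\pi(h)|\le KV(y)r^n$ for all $n$, all $y$ and all $|h|\le V$. Then for every coalescent SRS there are $K'<\infty$ and $s<1$ such that $\mathsf P(\nu_x>n)\le K'V(x)s^n$ for all $x$ and $n$.*

PROOF. By (3), $g_n\le\delta_nV$ for some constants $\delta_n\to0$. For the paths $Y,Z$ from $y,z$, we then have from (2)
$$\begin{aligned}\mathsf E[V(Y_{2n});Y_{2n}\ne Z_{2n}]&\le\mathsf E[P^nV(Y_n);Y_n\ne Z_n]\\&\le\pi(V)\,\delta_n\,(V(y)+V(z))+Kr^n(\pi(V)+K)V(y).\end{aligned}$$
Add the same bound for $Z$. For a large fixed $n$, the expectation of $(V(y)+V(z))\mathbb 1_{\{y\ne z\}}$ is thus at least halved every $2n$ steps. So $\rho_m(y,z)/(V(y)+V(z))$ decays geometrically, uniformly in $y,z$. Comparing the paths started from $x$ at times $-m-1$ and $-m$ gives the union bound
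$$\mathsf P(\nu_x>n)\le\sum_{m\ge n}\int P(x,dy)\,\rho_m(x,y), \tag{14}$$
and the result follows since $PV\le(\pi(V)+K)V$. □

The value of $s$ does depend on the SRS, as the rotation example in Section 3.2 shows.

**5. Split chains.**

5.1. *Coalescent recursions.* Suppose, as in [5], that for some set $C$ with $\pi(C)>0$, some probability measure $\varphi$ and some $0<\varepsilon<1$,
$$P(y,\cdot)\ge\varepsilon\varphi(\cdot),\qquad y\in C. \tag{15}$$
We call an SRS *split* if $\xi_t=(H_t,\xi_t')$ has independent components, $H_t\in\{0,1\}$, $\mathsf P(H_t=0)=\varepsilon$, and
$$f(y,\xi_t)=f_\varphi(\xi_t')\qquad\text{when }y\in C\text{ and }H_t=0,$$
where $f_\varphi(\xi'_t)\sim\varphi$. We then say that the path from $y$ regenerates at time $t$. If $y\in C$ and $H_t=1$, the next state has the residual law $R(y,\cdot)=[P(y,\cdot)-\varepsilon\varphi]/(1-\varepsilon)$.

When $P$ is stochastically monotone on $[0,\infty)$ and $C=[0,c]$, the *Corcoran–Tweedie recursion* is the split SRS in which $\xi'_t$ is uniform and the draws from $P$, $R$ and $\varphi$ all use inverse distribution functions ([5], Section 4.2).

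PROPOSITION 5.1. *If (15) holds, then a coalescent SRS exists. In the monotone setting just described, the Corcoran–Tweedie recursion is coalescent.*

PROOF. It suffices to find sets $A$, with $\pi(A)$ arbitrarily close to one, such that each is mapped to a single point in a fixed number of steps with positive probability. Indeed, the two paths defining $\tau$ are simultaneously in $A$ infinitely often with probability at least $2\pi(A)-1$. By Lévy's zero–one law they meet almost surely on that event.

For integers $r\ge1$ put $A_{0,r}=C$ and $A_{j+1,r}=\{y:P(y,A_{j,r})\ge1/r\}$. By induction, $A_{j,r}$ increases with $r$ to $\{y:P^j(y,C)>0\}$, whose measure tends to one as $j\to\infty$. For $y\in A_{j+1,r}$ we have $P(y,\cdot)\ge r^{-1}P(y,\cdot\mid A_{j,r})$. So there is an SRS that, with probability at least $1/r$, sends all of $A_{j+1,r}$ into $A_{j,r}$. At each step choose independently among these countably many recursions and a split one, giving each a positive probability. The resulting SRS maps $A_{j,r}$ to a point in $j+1$ steps with positive probability.

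For the second assertion we adapt the proof of Theorem 4.1 of [5]. We have $P(c,C)>0$, since otherwise monotonicity would prevent the chain from returning to $C$ from $c$. So $\varphi(C)>0$ or $R(c,C)>0$. As $R$ is monotone, there are $h\in\{0,1\}$ and $\delta>0$ such that $C$ is mapped into itself when $H_t=h$ and $\xi_t'\le\delta$.

Given $M>c$, choose $N$ with $P^N(M,C)>0$. Choose inputs in $(0,1)$ for which the unsplit inverse distribution recursion gives a path $U_0=M,\dots,U_N\le c$, and reduce $\delta$ below all these inputs. If $H_t=h$ and $\xi_t'\le\delta$ for $0\le t<N$, then by induction every path from $[0,M]$ is at most $\max(U_t,c)$ at time $t\le N$. If also $H_N=0$, they all regenerate together. □

Thus every ergodic chain satisfying (15) has a single SRS under which backward coupling succeeds from all regular states, and no SRS succeeds from any other state.

5.2. *Comparing forward and backward times.* In [5], equation (18), monotonicity is used to equate the laws of a forward and a backward coupling time. Without monotonicity a two-sided comparison survives, at the cost of the mean regeneration time $1/(\varepsilon\pi(C))$. Start a path at each time $t$ from $V_t=f_\varphi(\xi'_{t-1})$, and let $\nu_\varphi$ be defined as in (1), with $F_{-m,0}(V_{-m})$ in place of $F_{-m,0}(x)$.

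THEOREM 5.2. *For every split SRS and every $n\ge0$,*
$$\tfrac12\,\mathsf P(\tau>n+1)\le\mathsf P(\nu_\varphi>n)\le\frac{\mathsf P(\tau>n)}{\varepsilon\pi(C)}.$$

PROOF. Adjoin a state $\partial$ with $f(\partial,\xi_t)=f_\varphi(\xi_t')$. Then $\nu_\partial\le\nu_\varphi+1$, and the lower bound follows from (7).

For the upper bound put $Q(y,\cdot)=P(y,\cdot)-\varepsilon\mathbb 1_C(y)\varphi$. Iterating $\pi=\varepsilon\pi(C)\varphi+\pi Q$ gives $\sum_j\varphi Q^j\le\pi/(\varepsilon\pi(C))$. A path that regenerates at time $t$ joins the path started from $V_{t+1}$. So each path started at or before time $-n$ coincides, at time $-n$, with one that has not yet regenerated. The positions of the latter have mean measure $\sum_j\varphi Q^j$ and are independent of $(\xi_t)_{t\ge-n}$. Comparing them with an independent $W\sim\pi$, as in Lemma 4.3, gives $\mathsf P(\nu_\varphi>n)\le\sum_j\varphi Q^jg_n\le u(n)/(\varepsilon\pi(C))$. □

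If the split SRS is coalescent and $d$ is positive and regularly varying, Theorem 3.3 now shows that $\mathsf P(\nu_\varphi>n)$ is of exact order $d(n)$.

**6. Storage models.** Theorem 4.4 allows us to analyze whichever recursion is easiest and transfer the answer to any other coalescent one. We illustrate this with the storage system of [5], now with infinite capacity and general inputs. Inputs $S_n>0$ are i.i.d. and arrive in an independent Poisson process of rate $\lambda$, and content $y$ is released at rate $\beta y$. Just before arrivals the content satisfies
$$X_{n+1}=(X_n+S_n)e^{-\beta T_n}, \tag{16}$$
where the $T_n$ are exponential with rate $\lambda$. The paths of this particular recursion never meet.

THEOREM 6.1. *Suppose that $\mathsf E\log(1+S_0)<\infty$. Then the chain is ergodic and stochastically monotone, and (15) holds with $C=[0,c]$ for any $c>0$. For every coalescent SRS, in particular the Corcoran–Tweedie recursion, and every $x\ge0$, the time $\nu_x$ is successful. For $p>0$,*
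$$\mathsf E\nu_x^p<\infty\iff\mathsf E[\log(1+S_0)]^{p+1}<\infty.$$

PROOF. We use a monotone recursion in the spirit of the couplers in [14]. Let $\xi=(S,\Pi)$, where $\Pi$ is an independent Poisson process on $(0,\infty)$ with intensity $(\lambda/\beta)\,dz/z$. Let $f(y,\xi)$ be the largest point of $\Pi$ in $(0,y+S]$. Given $S$, this is at most $z\le y+S$ with probability $(z/(y+S))^{\lambda/\beta}$, in agreement with (16).

If $\Pi$ has no point in $(S,c+S]$, then all of $C=[0,c]$ is mapped to one point. This event has a probability $\varepsilon\in(0,1)$, which gives the minorization. An invariant measure is provided by the law of the convergent series $\sum_jS_je^{-\beta(T_0+\cdots+T_j)}$. It charges $C$, since $P(y,C)>0$ for every $y$.

Let $p\ge0$ and $r=p+1$, and assume that $\mathsf E[\log(1+S_0)]^r<\infty$. Choose $c\ge1$ so large that $\mathsf E\log(1+S_0/c)<\beta/\lambda$. While $X_n>c$, the increments of $\log X_n$ in (16) are at most $\log(1+S_n/c)-\beta T_n$, which have negative mean. For a random walk with negative mean whose increments have positive part in $L^r$, $r\ge1$, the first passage time below $-1$ is in $L^r$ ([9], Chapter 3, Theorem 3.1). Concatenating such passages gives
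$$(\mathsf E_y\sigma_C^r)^{1/r}\le K(1+\log^+y). \tag{17}$$
This holds first for $y>c$, and then for all $y$ with a larger $K$, because one step from $C$ leads to at most $c+S_0$.

Let $\gamma(y)$ be the time by which all paths from $[0,y]$ have merged. At each visit of the path from $y$ to $C$, they merge with conditional probability at least $\varepsilon$. So the interval following the $i$th visit is needed with probability at most $(1-\varepsilon)^{i-1}$. By (17) and Minkowski's inequality,
$$(\mathsf E\gamma(y)^r)^{1/r}\le K'(1+\log^+y).$$
In particular all pairs of paths meet, so the chain is ergodic and this SRS is coalescent. By (14), with $S'$ an independent copy of $S_0$,
$$\mathsf P(\nu_x>n)\le\sum_{m\ge n}\mathsf P(\gamma(x+S')>m).$$
Since $\gamma(x+S')$ has a finite moment of order $p+1$, the time $\nu_x$ is successful, and $\mathsf E\nu_x^p<\infty$ if $p>0$. Theorem 4.4 transfers these conclusions to every coalescent SRS, and Proposition 5.1 shows that the Corcoran–Tweedie recursion is one.

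Conversely, if $\mathsf E\nu_x^p<\infty$ then $\mathsf E_x\sigma_C^{p+1}<\infty$ by (12). From (16), $X_j\ge S_0e^{-\beta(T_0+\cdots+T_{n-1})}$ for $1\le j\le n$. Applying Markov's inequality to the sum of the $T_i$, we get
$$\mathsf P_x(\sigma_C>n)\ge\tfrac12\,\mathsf P(\log S_0>\log c+2n\beta/\lambda).$$
Hence $\mathsf E[\log(1+S_0)]^{p+1}<\infty$. □

In particular, suppose that $\log(1+S_0)$ has finite mean and infinite variance. By Theorems 6.1 and 4.4(iii), the forward coupling time $\tau$ has infinite mean under every coalescent recursion. Backward coupling nevertheless succeeds from every state.
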